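# A short proof of the optimality conditions for approximate solutions of vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short proofs of the optimality conditions of Yang and Zheng for vector variational inequalities in Banach spaces, where the ordering cone is closed, convex, proper and has nonempty interior. Under cone convex-likeness, one set inclusion reduces the necessary condition for weak ε-solutions to the exact case, with the original constant. For exact weak solutions on an arbitrary closed set, both Clarke normal cone conditions follow from the same separation argument, with a common multiplier. No subdifferential calculus or weak\* compactness is used.

**Keywords** Vector variational inequality · Approximate solution · Separation · Clarke tangent cone

**Mathematics Subject Classification** 58E35 · 90C29 · 90C46

## 1 Introduction

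Yang and Zheng [9] introduced a notion of ε-solution for vector variational inequalities and described it by dual conditions. Their main results are five propositions, two giving sufficient conditions and three giving necessary conditions. The first necessary condition is a linear scalarization of weak ε-solutions under cone convex-likeness. Its proof in Ref. [9] uses a geometric lemma and separate separation arguments for ε = 0 and ε > 0. The other two are Clarke normal cone conditions for exact weak solutions on closed sets. Their proofs use a Minkowski functional, an estimate of its subdifferential, Clarke's rule for constrained minima and, for one of them, Clarke's chain rule.

Several related techniques are known. Theorems of the alternative for convex-like maps are classical, see Refs. [1,5], and Lemma 3.1 below is of this type. Approximate solutions defined by a shift in a fixed direction appear in Ref. [6]. Replacing the shift by a whole set before separating is the device behind scalarization with improvement sets in Refs. [3,10]. For convex feasible sets, Ref. [4] measures the error by an oriented distance and represents it through a weak\*-compact set of functionals. Multiplier rules in set-valued optimization are derived from Clarke tangent cones and separation in Refs. [2,7]. Applying the definition of the Clarke tangent cone twice in succession is the standard way to prove its convexity, see Ref. [8].

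In this paper, we combine these elementary devices to prove all five propositions of Ref. [9] at full strength. Let $Q$ be the complement of the negative of the interior of the ordering cone. Each proof consists of checking that one explicit set lies in $Q$. The only outside result needed is that a point can be separated from an open convex set. The scalarization proof keeps the auxiliary set and the constant of Ref. [9], but needs no case distinction and no information about the interior of that set. The two normal cone conditions are proved together, without any auxiliary function or subdifferential. They then hold with the same multiplier, which Ref. [9] does not assert. The contribution is this shorter derivation; we claim no novelty for the devices listed above.

## 2 Preliminaries

Let $X$ and $Y$ be real Banach spaces. We write $B_Z$ for the closed unit ball of a space $Z$. We use the Hahn–Banach theorem in the following form.

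**Proposition 2.1** *If $W\subset Y$ is nonempty, open and convex and $0\notin W$, then some $y^*\in Y^*$ with $\|y^*\|=1$ is positive on $W$.*

Let $S$ be a subset of a Banach space and $s\in S$. A vector $h$ belongs to the Clarke tangent cone $T(S,s)$ if, whenever $s_n\to s$ in $S$ and $t_n\downarrow0$, there are $h_n\to h$ with $s_n+t_nh_n\in S$. The Clarke normal cone $N(S,s)$ consists of the continuous linear functionals that are nonpositive on $T(S,s)$.

The set $T(S,s)$ is a cone containing $0$. It is closed under addition, and hence convex, because the definition for a second tangent vector can be applied at the points $s_n+t_nh_n\to s$. If $S$ is convex, then $S-s\subset T(S,s)$: for $x\in S$, take $h_n=x-s_n$ once $t_n\le1$.

Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and fix $e_0\in\operatorname{int}C$ with $\|e_0\|=1$. Put

$$C^+=\{c^*\in Y^*:\langle c^*,c\rangle\ge0\ \ \forall c\in C\},\qquad C_1^+=\{c^*\in C^+:\langle c^*,e_0\rangle=1\},$$

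$$Q=Y\setminus(-\operatorname{int}C),\qquad Q_0=Y\setminus\big(-(C\setminus\{0\})\big).$$

Since $C+\operatorname{int}C=\operatorname{int}C$ and $t\operatorname{int}C=\operatorname{int}C$ for $t>0$,

$$Q\text{ is closed},\qquad Q+C\subset Q,\qquad tQ=Q\quad(t>0).\tag{1}$$

A nonzero linear functional has no local minimum. Therefore each $c^*\in C^+\setminus\{0\}$ is positive on $\operatorname{int}C$; in particular, a positive multiple of it lies in $C_1^+$. Likewise, each $c\in C\setminus\{0\}$, viewed as a functional on $Y^*$, is positive on $\operatorname{int}C^+$. Hence, for $c^*\in C^+\setminus\{0\}$,

$$\langle c^*,y\rangle\ge0\ \Longrightarrow\ y\in Q,\quad\text{and even }y\in Q_0\text{ if }c^*\in\operatorname{int}C^+.\tag{2}$$

Let $A\subset X$ be closed, and let $F$ map $X$ into the space of continuous linear operators from $X$ to $Y$. For $a\in A$ we abbreviate

$$\Lambda=F(a),\qquad M=\Lambda(A-a),$$

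and denote the adjoint of $\Lambda$ by $\Lambda^*$. The point $a$ solves the weak vector variational inequality (WVVI) if $M\subset Q$. It solves the vector variational inequality (VVI) if $M\subset Q_0$. Following Ref. [9], for $\varepsilon\ge0$ it is an *ε-solution* of (WVVI), respectively (VVI), if

$$M\subset Q+\varepsilon B_Y,\qquad\text{respectively}\qquad M\subset Q_0+\varepsilon B_Y.$$

The operator $\Lambda$ is *cone convex-like* on $A$ if $\Lambda(tx_1+(1-t)x_2)\in\Lambda(A)+C$ for all $x_1,x_2\in A$ and $t\in[0,1]$. By linearity, $M+C$ is then convex.

## 3 Main results

Throughout, $a\in A$ and $\varepsilon\ge0$. Propositions 3.1–3.3 correspond to the propositions with the same numbers in Ref. [9], and Proposition 3.4 contains both Propositions 3.4 and 3.5 there. The scalar conditions of Ref. [9] are written here using the identity

$$\inf_{y\in M}\langle c^*,y\rangle=\inf_{x\in A}\langle F(a)^*c^*,x\rangle-\langle F(a)^*c^*,a\rangle.$$

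We begin with sufficiency.

**Proposition 3.1** *Suppose that $c^*\in C^+$, $\|c^*\|=1$ and $\inf_{y\in M}\langle c^*,y\rangle\ge-\varepsilon$. Then, for every $r>1$, the point $a$ is an $r\varepsilon$-solution of (WVVI). If $c^*\in\operatorname{int}C^+$, it is also an $r\varepsilon$-solution of (VVI).*

*Proof* Choose $b\in B_Y$ with $\langle c^*,b\rangle\ge1/r$. Then $c^*$ is nonnegative on $M+r\varepsilon b$. By (2), this set lies in $Q$, and in $Q_0$ if $c^*\in\operatorname{int}C^+$. ∎

All the necessary conditions come from the following classical fact, which we prove for completeness.

**Lemma 3.1** *If $\emptyset\ne K\subset Q$ and $K+C$ is convex, then some $c^*\in C^+$ with $\|c^*\|=1$ is nonnegative on $K$.*

*Proof* The set $K+\operatorname{int}C=(K+C)+\operatorname{int}C$ is nonempty, open and convex, and it omits $0$ because $K\subset Q$. Proposition 2.1 gives $c^*$ of norm one with

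$$\langle c^*,y+sc+te_0\rangle>0\qquad(y\in K,\ c\in C,\ s,t>0).$$

Letting $s\to\infty$ shows that $c^*\in C^+$. Letting $s,t\to0$ shows that $c^*\ge0$ on $K$. ∎

As in Ref. [9], put

$$D=\{d\in Y:d+B_Y\subset-\operatorname{int}C\},\qquad r_0=\inf_{d\in D}\|d\|.$$

The set $D$ is convex, being the intersection of the sets $-\operatorname{int}C-b$ over $b\in B_Y$. It contains $-te_0$ for large $t$, so $r_0$ is finite.

**Proposition 3.2** *If $a$ is an ε-solution of (WVVI) and $F(a)$ is cone convex-like on $A$, then there is $c^*\in C^+$ with $\|c^*\|=1$ and*

$$\inf_{y\in M}\langle c^*,y\rangle\ge-r_0\varepsilon.$$

*Proof* By the definition of $D$ and the symmetry of $B_Y$, we have $B_Y-D\subset C$. Hence, by (1),

$$K:=M-\varepsilon D\ \subset\ Q+\varepsilon(B_Y-D)\ \subset\ Q+C\ \subset\ Q.$$

The set $K+C=(M+C)-\varepsilon D$ is convex. Lemma 3.1 therefore gives $c^*\in C^+$ of norm one such that

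$$\langle c^*,y\rangle\ge\varepsilon\langle c^*,d\rangle\ge-\varepsilon\|d\|\qquad(y\in M,\ d\in D).$$

Take the supremum over $d\in D$. ∎

Setting $\varepsilon=0$ in Propositions 3.1 and 3.2 and rescaling $c^*$ gives the exact scalarization.

**Corollary 3.1** *Let $F(a)$ be cone convex-like on $A$. Then $a$ solves (WVVI) exactly when $a$ minimizes $F(a)^*c^*$ over $A$ for some $c^*\in C_1^+$.*

We turn to the normal cone conditions, again starting with sufficiency.

**Proposition 3.3** *Let $A$ be convex, let $\operatorname{diam}A<L<\infty$, and suppose that*

$$0\in F(a)^*(C_1^+)+N(A,a)+\frac{\varepsilon}{L}B_{X^*}.\tag{3}$$

*Then $a$ is an ε-solution of (WVVI).*

*Proof* Write $\Lambda^*c^*=-x^*-(\varepsilon/L)u^*$ with $c^*\in C_1^+$, $x^*\in N(A,a)$ and $\|u^*\|\le1$. For $x\in A$, convexity gives $\langle x^*,x-a\rangle\le0$, so

$$\langle c^*,\Lambda(x-a)+\varepsilon e_0\rangle\ge-\frac{\varepsilon}{L}\|x-a\|+\varepsilon\ge0.$$

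By (2), $M+\varepsilon e_0\subset Q$, and thus $M\subset Q+\varepsilon B_Y$. ∎

A planar example in Ref. [9] shows that convexity cannot be omitted here. A two-point set already shows this.

**Example 3.1** Let $X=Y=\mathbb R$, $C=[0,\infty)$, $A=\{-1,0\}$ and $a=0$, and let $F(a)$ be the identity. Then $N(A,a)=\mathbb R$, so (3) holds with $\varepsilon=0$. But $-1\in M\setminus Q$, so $a$ does not solve (WVVI).

Necessity, in contrast, requires no convexity.

**Proposition 3.4** *If $a$ solves (WVVI), then there is a single $c^*\in C_1^+$ such that*

$$-F(a)^*c^*\in N(A,a)\qquad\text{and}\qquad-c^*\in N\big(F(a)(A),F(a)(a)\big).\tag{4}$$

*In particular,*

$$0\in F(a)^*(C_1^+)+N(A,a)\qquad\text{and}\qquad0\in C_1^++N\big(F(a)(A),F(a)(a)\big).$$

*Proof* Let $h\in T(A,a)$ and $k\in T(\Lambda(A),\Lambda a)$. Choose $h_n\to h$ with $a+h_n/n\in A$. The points $\Lambda(a+h_n/n)$ lie in $\Lambda(A)$ and tend to $\Lambda a$, so there are $k_n\to k$ with $\Lambda(a+h_n/n)+k_n/n\in\Lambda(A)$. By (1),

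$$\Lambda h_n+k_n\in nM\subset Q,$$

and in the limit $\Lambda h+k\in Q$. Thus the convex set

$$K:=\Lambda\big(T(A,a)\big)+T(\Lambda(A),\Lambda a)$$

lies in $Q$. Lemma 3.1, followed by rescaling, gives $c^*\in C_1^+$ with $\langle c^*,\Lambda h+k\rangle\ge0$ for all such $h$ and $k$. Taking $k=0$ gives the first relation in (4), and taking $h=0$ gives the second. ∎

**Remark** The image $\Lambda(A)$ need not be closed, and the proof does not require it to be. If its tangent and normal cones are defined through its closure, the same proof applies with $\overline M$ in place of $M$, because $\overline M\subset Q$.
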